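# Cumulative Regret Analysis of Lipschitz Bandits with a Changing Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fixed Lipschitz function on $[0,1]^d$ is evaluated exactly, the Piyavskii–Shubert (PS) algorithm attains the minimax cumulative regret: a constant for $d=1$, and order $T^{(d-1)/d}$ for $d\ge2$. We ask how often the function can be replaced, arbitrarily and without notice, before these rates are lost against the best fixed point. For every number of changes $1\le S<T$, we show that the minimax expected regret has order $\log^2T+S^{2/3}$ for $d=1$ and $T^{(d-1)/d}+S^{(d+1)/(d+2)}$ for $d\ge2$. No logarithmic factors are hidden, and one policy attains these rates without knowing $S$. Thus the noiseless rate survives $T^{1-2/(d(d+1))}$ changes when $d\ge2$, whereas a single change destroys it when $d=1$. In one dimension we also determine the trade-off: guaranteeing regret $U$ under one change costs $\Theta(\log^2(eT/U))$ on functions that never change.

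**Table 1.** Regret against the best fixed point, for fixed $d$. Appendix A derives the three middle rows.

| Changes | Method | $d=1$ | $d\ge2$ |
|---|---|---|---|
| None | PS (Ozaki and Liu, 2026) | $\Theta(1)$ | $\Theta(T^{\frac{d-1}{d}})$ |
| Unrestricted | Grid and an adversarial bandit policy | $O(T^{2/3})$ | $O(T^{\frac{d+1}{d+2}})$ |
| $S$ | Grid and a path-length policy | $\tilde O(\sqrt T+(ST)^{1/3})$ | $\tilde O(T^{\frac d{d+1}}+S^{\frac1{d+2}}T^{\frac d{d+2}})$ |
| $S\ge1$, times announced | Restarted PS | $O(S)$ | $O(S^{\frac1d}T^{\frac{d-1}d})$ |
| $S\ge1$, unknown | This work | $\Theta(\log^2T+S^{2/3})$ | $\Theta(T^{\frac{d-1}d}+S^{\frac{d+1}{d+2}})$ |

## 1 Introduction

The PS algorithm (Piyavskii, 1972; Shubert, 1972) maximizes a Lipschitz function by querying the highest point of the upper envelope of its observations. Ozaki and Liu (2026) proved that its cumulative regret is minimax optimal up to constants, and in particular is bounded in one dimension. For noise of level $\sigma$, they obtained a bound with two parts: a geometric term $T^{(d-1)/d}$, and a statistical term that is $\sigma^{2/(d+2)}T^{(d+1)/(d+2)}$ up to a logarithm. The exponent $(d+1)/(d+2)$ also governs adversarial Lipschitz bandits, where the function may be different in every round (Kleinberg, 2004; Podimata and Slivkins, 2021).

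Both terms are expressed through the horizon, although they have different causes. The geometric term pays for searching the space. The statistical term pays for the fact that two observations made at different times cannot be compared exactly. This suggests a question. If the function is replaced only $S$ times, can the horizon in the statistical term be replaced by $S$, while the geometric term stays as it is?

Existing methods do not settle this question. Path-length bounds for finitely many arms (Wei and Luo, 2018; Bubeck et al., 2019; M. Zhang, 2026) benefit from few changes, but on a grid they lose the geometric rate even when $S=0$. Eldowa et al. (2026) obtain $\tilde O(\max\{\sqrt T,T^{(d-1)/d}\})$ against arbitrary sequences, but they evaluate each function twice. Simulating this with consecutive rounds costs a constant per change, and the term $\sqrt T$ remains. Nguyen et al. (2025) study the different benchmark of a moving optimum. For finitely many arms with exact observations, Qian and Wei (2026) control both benchmarks, and X. Zhang (2026) studies the trade-off between regret with and without a change.

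A positive answer has two requirements. First, rounds without a change must contribute no net variance cost, since otherwise the horizon returns. Second, a change must cost much less than a constant, even when it corrupts a comparison and goes unnoticed.

Our policy estimates the objective by differences at nested scales, following Martin et al. (2022) and Eldowa et al. (2026). It pays for the variance by replaying the better of two compared points, an idea adapted from Bubeck et al. (2019). Two further steps make the rates exact. The scale of a comparison is selected from the size of a difference just observed. In addition, coarse scales are estimated without bias, while fine scales are clipped and receive a bonus wherever a change is detected.

The contributions are as follows.

- We give a policy whose statistical term is $\sigma^{2/(d+2)}S^{(d+1)/(d+2)}$, where $\sigma$ bounds the size of a change and $S$ is unknown (Theorem 3.1). This term cannot be improved (Proposition 3.2).
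- For $d\ge2$, the geometric term is unaffected. For $d=1$, one change raises it from a constant to $\log^2T$ (Proposition 4.2). Together these results determine the minimax regret for all $d$ and $S$ (Corollary 4.4).
- For $d=1$, PS with occasional monitoring attains the optimal trade-off, up to constants, between regret without a change and regret with one change (Theorem 4.1 and Corollary 4.3).

Section 2 defines the problem. Sections 3 and 4 treat many changes and a single change, respectively. Complete proofs are in Appendices B and C.

## 2 Problem Setting

Let $\mathcal X=[0,1]^d$ with the Euclidean norm. A sequence of $1$-Lipschitz functions $f_1,\dots,f_T:\mathcal X\to[0,1]$ is fixed before the run. A Lipschitz constant $L>1$ is handled by dividing by $L$. In round $t$, a possibly randomized policy selects $x_t$ and observes only $f_t(x_t)$. Its regret is

$$R_T=\max_{z\in\mathcal X}\sum_{t=1}^T\bigl(f_t(z)-f_t(x_t)\bigr).$$

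A *change* is an index $t<T$ with $f_{t+1}\ne f_t$. For $\sigma\in(0,1]$, let $\mathcal F(S,\sigma)$ be the set of sequences with at most $S$ changes and with $\|f_{t+1}-f_t\|_\infty\le\sigma$ for all $t$. The value $\sigma=1$ allows arbitrary changes. We define

$$V_T(S,\sigma)=\inf_{\text{policies}}\ \sup_{\mathcal F(S,\sigma)}\mathbb E[R_T],\qquad V_T(S)=V_T(S,1).$$

The letters $c_0,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Their values may vary between occurrences.

We use two results of Ozaki and Liu (2026, Theorem 3.1 and Proposition 3.2), both for $S=0$. The PS algorithm has $R_T\le2$ for $d=1$ and $R_T\le3\sqrt d\,T^{(d-1)/d}$ for $d\ge2$. Moreover,

$$V_T(0)\ge \tfrac1{17}\,T^{(d-1)/d}.\tag{1}$$

## 3 The Case of Many Changes

### 3.1 Compare-and-Replay

The policy Compare-and-Replay (CaR) knows $T$ and $\sigma$, but not $S$. Set

$$\ell=\log(eT),\quad \theta=1/T,\quad h_k=\sqrt d\,2^{-k},\quad N_k=2^{dk},\quad H_m=\sigma^22^{(d+1)m}.$$

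Let $m_0$ be the least integer $m$ with $2^m\ge\max\{\sqrt d,\ell/\sigma^2\}$ and $H_m\ge T^{(d-1)/d}$. The policy runs in epochs $m=m_0,m_0+1,\dots$, which consist of blocks of six rounds. The final $T\bmod6$ queries are arbitrary.

In epoch $m$, let $K=\max\{m,\lceil d^{-1}\log_2T\rceil\}$, and let $\mathcal G$ be the set of centers of the dyadic cubes of side $2^{-K}$. For $m\le k\le K$, the dyadic cubes of side $2^{-k}$ partition $\mathcal G$ into a family $\mathcal D_k$ of $N_k$ *cells*. Write $Q_k(x)$ for the cell containing $x$. Every $f_t$ varies by at most $h_k$ on such a cell. For a distribution $p$ on $\mathcal G$, let $p(\cdot\mid Q)$ be the conditional distribution, taken to be uniform on $Q$ if $p(Q)=0$.

Put $\beta_m=100$, $\beta_k=100h_k$ for $k>m$, $b_k=10^4\beta_k$, and $a=H_m/\sqrt{N_m}$. The regularizer is

$$\Psi(p)=-a\sum_{Q\in\mathcal D_m}\sqrt{p(Q)+\theta}-\sum_{k=m}^Kb_k\sum_{Q\in\mathcal D_k}\log\bigl(p(Q)+\theta\bigr).$$

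Its curvature is described by $c(Q)=a\sqrt{p(Q)+\theta}+b_m$ on $\mathcal D_m$, and by $c(Q)=b_k$ on $\mathcal D_k$ for $k>m$. Finally, let $\operatorname{clip}_h$ be the projection onto $[-h,h]$, and let $s_k(v)=\operatorname{sgn}(v)(|v|-8h_k)_+$.

**Algorithm 1 (epoch $m$ of CaR).** Start with the function $G=0$ on $\mathcal G$ and a counter equal to $0$. Repeat the following block, in which $y_1,\dots,y_6$ denote the observations.

1. Let $p$ maximize $\langle p,G\rangle-\Psi(p)$ over distributions on $\mathcal G$. Draw $X\sim p$ and put $c_X=c(Q_m(X))$. A fair coin selects step 2 or step 3.

2. *Check block.* Query $X$ six times. Let $\bar y$ be the mean observation. Let $I=0$ if all six observations agree, and $I=1$ otherwise. Set
$$\xi_m=2(\bar y-y_1)+80h_mI,\qquad \xi_k=80h_kI\ \ (k>m),\qquad Z=I\,(h_m+\sigma^2/c_X).$$

3. *Comparison block.* Set $Z=0$.
   - Query $X$, then $A\sim p$, then $B\sim p(\cdot\mid Q_m(X))$. Put $w=y_1-y_2$ and $u=\operatorname{clip}_{h_m}(y_1-y_3)$.
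   - Call $k\in\{m+1,\dots,K\}$ *active* if $|u|>8h_k$. If there is an active level, let $\kappa$ be the least one, and draw $J\ge\kappa$ with $\mathbb P(J=k)=q_k=\frac13(\frac23)^{k-\kappa}$.
   - If $J$ exists and $J\le K$, query $Y\sim p(\cdot\mid Q_{J-1}(X))$ and put $D=\operatorname{clip}_{10h_J}\bigl(s_J(y_1-y_3)-s_{J-1}(y_4-y_3)\bigr)$. Otherwise query $Y=X$.
   - In round five, query $X$ with probability $\frac12+600w/c_X$, and $A$ otherwise.
   - In round six, query $X$ if $u\ge0$, and $B$ otherwise.
   - Set $\xi_m=2w$. For $k>m$, set $\xi_k=0$ if $k$ is inactive, and otherwise
$$\xi_k=2\Bigl(10h_k-\frac{\mathbf 1\{J=k\}}{q_k}(10h_k-D)\Bigr).$$

4. For $Q\in\mathcal D_k$, put $\nu(Q)=\xi_k\mathbf 1\{X\in Q\}+\beta_k\theta$. Add to $G$ the function
$$\hat g(z)=\sum_{k=m}^K\frac{\nu(Q_k(z))}{p(Q_k(z))+\theta}.$$

5. Add $Z$ to the counter. End the epoch if the counter is at least $H_m$.

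The square-root regularizer comes from Audibert and Bubeck (2009), the addition of a logarithmic barrier from Bubeck et al. (2018), and the shifted denominator from Kocák et al. (2014). Restarts driven by observed variation are also used by M. Zhang (2026).

### 3.2 Regret Analysis

**Theorem 3.1.** *For every $S\ge0$, every sequence in $\mathcal F(S,\sigma)$, every $z\in\mathcal X$, and every stopping time $\tau\le T$, CaR satisfies*

$$\mathbb E\sum_{t\le\tau}\bigl(f_t(z)-f_t(x_t)\bigr)\le C_d\Bigl(T^{\frac{d-1}d}+\sigma^{\frac2{d+2}}S^{\frac{d+1}{d+2}}+\sigma^{-2d}\log^{d+1}(eT)\Bigr).$$

*In particular, this bounds $\mathbb E[R_T]$.*

For $d\ge2$, the last term is absorbed by the first whenever $\sigma\ge T^{-1/(5d)}$. The proof is in Appendix B.2.

**Proof sketch.** The differences in step 3 telescope across scales. A change can bias them only at scales finer than $h_m$, and the bonus in step 2 compensates for this bias (Lemma B.2). Only levels with $h_k<|u|/8$ are active, so their total variance cost is a small multiple of $|u|$. The sixth query recovers this cost, and the fifth does the same at level $m$ (Lemma B.3). What remains is the range of $\Psi$ and a multiple of the counter. Each change adds at most $h_m$ to the counter in expectation. Balancing $Sh_m$ against $H_m$ gives the statistical term.

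**Proposition 3.2.** *For $1\le S\le T$ and $\sigma\in(0,1]$,*

$$V_T(S,\sigma)\ge\tfrac1{144}\,\sigma^{2/(d+2)}S^{(d+1)/(d+2)}.$$

The proof, in Appendix B.3, confines the usual hidden-peak problem to the first $S$ rounds, as Bubeck et al. (2019) do for finitely many arms. The noise must be bounded and each realized function must be Lipschitz, so we use a random offset and the Hellinger distance.

## 4 The Case of a Single Change

Throughout this section, $d=1$ and $\sigma=1$, except in Corollary 4.4, which covers all $d$. Theorem 3.1 then gives $O(\log^2(eT))$ for $S\le1$, whereas PS gives $2$ for $S=0$. We determine what is possible between these two guarantees.

### 4.1 Monitored PS

Fix an integer $2\le M\le T$. Rounds $M,2M,\dots$ are assigned to a copy of CaR with horizon $\lfloor T/M\rfloor$, called the *monitor*. The other rounds are assigned to PS, with a fixed initial point and deterministic tie-breaking.

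Each component uses only its own observations $y_t=f_t(x_t)$. Thus PS queries a maximizer of the envelope $\min_s\{y_s+|x-x_s|\}$, where $s$ ranges over earlier PS rounds. Let $u_t$ be the maximum of this envelope before round $t$, with $u_1=2$.

The policy *switches* as soon as two PS observations violate the Lipschitz condition, or the monitor observes a value $y_t>u_t$. After a switch, a fresh copy of CaR plays all remaining rounds.

### 4.2 Regret Analysis

**Theorem 4.1.** *Monitored PS satisfies $\mathbb E[R_T]\le C\log^2(eT/M)$ on $\mathcal F(0,1)$ and $\mathbb E[R_T]\le CM\log^2(eT/M)$ on $\mathcal F(1,1)$.*

**Proof sketch.** Before a switch, the monitor's rewards lie below the PS envelope. Its regret bound therefore limits how far any fixed point can lie above the maximum of that envelope, summed over time. See Appendix C.1.

**Proposition 4.2.** *Let $U\ge1$, and let $n\ge1$ be an integer with $T\ge2^{3n+5}U$. There is a single function $f$ on which every policy with $\sup_{\mathcal F(1,1)}\mathbb E[R_T]\le U$ has $\mathbb E[R_T]\ge n^2/256$ when $f_1=\dots=f_T=f$.*

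**Proof sketch.** The function has near-optimal peaks at $n$ dyadic scales, and the peaks at *finer* scales have geometrically *larger* gaps. Any peak could rise and overtake the optimum, so each must be revisited regularly. Because the gaps grow geometrically, the costs of the different scales add. Each scale costs a constant during each of $n$ doublings of time. Hiding a change in an unvisited time window is an argument of Garivier and Moulines (2011). The ordering of the gaps supplies the second factor of $n$. See Appendix C.2.

**Corollary 4.3.** *There is an absolute constant $C$ such that the following holds for $C\log^2(eT)\le U\le T$. Among policies with expected regret at most $U$ on $\mathcal F(1,1)$, the smallest worst-case expected regret on $\mathcal F(0,1)$ is $\Theta(\log^2(eT/U))$.*

In particular, every policy that shares the bounded regret of PS has linear regret on some sequence with one change.

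**Corollary 4.4.** *For $1\le S<T$, with constants depending only on $d$,*

$$V_T(S)=\begin{cases}\Theta\bigl(\log^2T+S^{2/3}\bigr),&d=1,\\[1mm]\Theta\bigl(T^{(d-1)/d}+S^{(d+1)/(d+2)}\bigr),&d\ge2.\end{cases}$$

*CaR with $\sigma=1$ attains this order for all $S$ simultaneously.*

Both corollaries are proved in Appendix C.3.

## 5 Conclusion

The statistical term of Lipschitz bandits is governed by the number of changes rather than the horizon. For $d\ge2$, the rate of PS remains achievable exactly as long as $S=O(T^{1-2/(d(d+1))})$. The threshold is $T^{2/3}$ in the plane and $T^{5/6}$ in three dimensions. For $d=1$, the first change costs $\log^2T$, and the next $\log^3T$ changes cost only a further constant factor.

## 6 Discussion

The benchmark matters. Against the optimum of each round, an independent hidden peak in each of $S+1$ equal periods forces regret of order $S^{1/d}T^{(d-1)/d}$, by (1). Against a fixed point, a policy can profit from a temporary advantage and use the profit to pay for estimation. The replay rounds do exactly this.

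Our guarantees hold in expectation and for sequences fixed in advance. We do not treat an adversary that reacts within a block. The constants are not optimized, and we do not claim that the term $\sigma^{-2d}\log^{d+1}(eT)$ is sharp for small $\sigma$.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei. Improved path-length regret bounds for bandits. *COLT*, 2019.
- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, and P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.
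- T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. Nested bandits. *ICML*, 2022.
- N. Nguyen, S. Gaucher, and C. Vernade. Non-stationary Lipschitz bandits. *NeurIPS*, 2025.
- Y. Ozaki and C. Liu. Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits. arXiv:2611.40477, 2026.
- S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*, 1972.
- C. Podimata and A. Slivkins. Adaptive discretization against an adversary: Lipschitz bandits, dynamic pricing, and auction tuning. arXiv:2006.12367; conference version in *COLT*, 2021.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
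- B. O. Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.*, 1972.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.
- X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

## A Details of Existing Methods

Restricting queries to a grid of $N$ points costs $O(TN^{-1/d})$. On the grid, the policy of Audibert and Bubeck (2009) has regret $O(\sqrt{NT})$. The policy of Bubeck et al. (2019, Section 2.1) has regret $O(\sqrt{NS\log T}+N\log T)$, because the path length in the maximum norm is at most $S+1$. Optimizing $N$ gives the second and third rows of Table 1. The fourth row follows by summing the PS bound over the $S+1$ periods and applying Hölder's inequality.

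## B Proofs for Many Changes

### B.1 Setup and Notation

Fix an epoch $m\ge m_0$. The definition of $m_0$ gives $h_m\le1$. For each block, put

$$\mathrm{St}=6\sum_{k=m}^K\sum_{Q\in\mathcal D_k}\frac{\nu(Q)^2}{c(Q)},\qquad \epsilon_0=h_K+\theta\sum_{k=m}^K\beta_kN_k.$$

In Lemmas B.2 and B.3, we condition on the history before a block. Let $g_1,\dots,g_6$ be the functions in that block and $\bar g$ their average. Let $\mathcal C$ be the set of grid points at which the six functions do not all agree, and put $\omega=p(\mathcal C)$. We write $p(\phi\mid Q)$ for the mean of $\phi$ under $p(\cdot\mid Q)$.

By Cauchy–Schwarz,

$$\sigma^2\,\mathbb E[1/c_X]\le\frac{\sigma^2}a\sum_{Q\in\mathcal D_m}\sqrt{p(Q)}\le\frac{\sigma^2N_m}{H_m}\le h_m.\tag{2}$$

Since a check block has probability $1/2$,

$$2\,\mathbb EZ=h_m\omega+\sigma^2\,\mathbb E\bigl[\mathbf 1\{X\in\mathcal C\}/c_X\bigr]\le2h_m\mathbf 1\{\mathcal C\ne\emptyset\}.\tag{3}$$

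### B.2 Proof of Theorem 3.1

**Lemma B.1.** *For every $z\in\mathcal G$ and every initial run of blocks $i$ of the epoch,*

$$\sum_i\bigl(\hat g_i(z)-\langle p_i,\hat g_i\rangle-\mathrm{St}_i\bigr)\le H_m+\sum_{k=m}^Kb_kN_k\log(1+T/N_k).$$

*Proof.* Let $\Phi(G)=\max_{p'}\{\langle p',G\rangle-\Psi(p')\}$, and let $D_\Psi$ be the Bregman divergence of $\Psi$. First-order optimality of $p$ gives

$$\Phi(G+\hat g)\le\Phi(G)+\langle p,\hat g\rangle+\sup_{p'}\{\langle p'-p,\hat g\rangle-D_\Psi(p',p)\}.$$

Write $p'(Q)+\theta=(1+v_Q)(p(Q)+\theta)$, so that $v_Q>-1$. The expression in braces equals $\sum_Q[\nu(Q)v_Q-\chi_Q(v_Q)]$, summed over the cells of all levels, where for $Q\in\mathcal D_k$,

$$\chi_Q(v)=(c(Q)-b_k)\bigl(1+v/2-\sqrt{1+v}\bigr)+b_k\bigl(v-\log(1+v)\bigr).$$

This function is convex, has $\chi_Q(0)=\chi_Q'(0)=0$, and satisfies $\chi_Q''\ge c(Q)/12$ on $(-1,1]$.

In both types of block, $\xi_k\le\beta_k$. Hence $\nu(Q)\le2\beta_k\le c(Q)/12\le\chi_Q'(1)$, and values $v_Q>1$ can be ignored. Each summand is therefore at most $\sup_v\{\nu(Q)v-c(Q)v^2/24\}=6\nu(Q)^2/c(Q)$.

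Telescoping bounds the sum in the lemma by $\Psi(\delta_z)-\min\Psi$, where $\delta_z$ is the point mass at $z$. The square-root part of $\Psi$ has range at most $a\sqrt{N_m}=H_m$. For the logarithmic parts, concavity gives $0\le\sum_{Q\in\mathcal D_k}\log(1+Tp'(Q))\le N_k\log(1+T/N_k)$. ∎

**Lemma B.2.** *For every $z\in\mathcal G$,*

$$\bar g(z)-\langle p,\bar g\rangle\le\mathbb E[\hat g(z)-\langle p,\hat g\rangle]+C(\mathbb EZ+\epsilon_0).$$

*Proof.* For $Q\in\mathcal D_k$, let $\mu(Q)$ be the mean of $\xi_k$ when the block is run with $X\sim p(\cdot\mid Q)$. Fix $z$, and abbreviate

$$Q_k=Q_k(z),\qquad \omega_k=p(\mathcal C\mid Q_k),\qquad \Pi(z)=\sum_{k=m}^Kh_k\omega_k.$$

Averaging over the two types of block gives

$$\mu(Q_m)=p(\bar g\mid Q_m)-\langle p,g_2\rangle+40h_m\omega_m.\tag{4}$$

For $k>m$, take independent points $X\sim p(\cdot\mid Q_k)$, $Y\sim p(\cdot\mid Q_{k-1})$, and $B\sim p(\cdot\mid Q_m)$. Let $D_k$ be the value of $D$ computed from them with $J=k$, or zero if $k$ is inactive. The weight $1/q_k$ gives

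$$\mu(Q_k)=\mathbb ED_k+40h_k\omega_k.\tag{5}$$

We compare $D_k$ with

$$D_k^\circ=s_k\bigl(g_1(X)-g_1(B)\bigr)-s_{k-1}\bigl(g_1(Y)-g_1(B)\bigr).$$

The maps $s_k$ are $1$-Lipschitz, $|s_k-s_{k-1}|\le8h_k$, and $|g_1(X)-g_1(Y)|\le2h_k$. Thus $|D_k^\circ|\le10h_k$.

Suppose that $B,Y\notin\mathcal C$. Then $u=g_1(X)-g_1(B)$. If $k$ is active, no clipping occurs and $D_k=D_k^\circ$. If $k$ is inactive, then $|u|\le8h_k$ and $|g_1(Y)-g_1(B)|\le10h_k\le8h_{k-1}$, so $D_k^\circ=0=D_k$. Consequently,

$$\sum_{k>m}|\mathbb ED_k-\mathbb ED_k^\circ|\le\sum_{k>m}20h_k(\omega_m+\omega_{k-1})\le30\,\Pi(z).\tag{6}$$

Let $F_k$ be the mean of $s_k(g_1(X')-g_1(B))$ for independent $X'\sim p(\cdot\mid Q_k)$ and $B\sim p(\cdot\mid Q_m)$. Then $\mathbb ED_k^\circ=F_k-F_{k-1}$ and $F_m=0$. Since $Q_K=\{z\}$,

$$\Bigl|\sum_{k>m}\mathbb ED_k^\circ-g_1(z)+p(g_1\mid Q_m)\Bigr|\le8h_K.\tag{7}$$

The function $r=\bar g-g_1$ is $2$-Lipschitz and vanishes on $\mathcal G\setminus\mathcal C$. Hence $|p(r\mid Q_k)-p(r\mid Q_{k-1})|\le2h_{k-1}(\omega_k+\omega_{k-1})$. Summing over $k$ gives $|r(z)-p(r\mid Q_m)|\le6\,\Pi(z)$. Together with (4)–(7), this yields

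$$-8h_K\le\sum_{k=m}^K\mu(Q_k(z))-\bar g(z)+\langle p,g_2\rangle\le76\,\Pi(z)+8h_K.\tag{8}$$

By (4) and (5), $|\mu(Q)|\le\beta_k$ on $\mathcal D_k$. Since $\mathbb E\nu(Q)=p(Q)\mu(Q)+\beta_k\theta$,

$$\mu(Q)\le\frac{\mathbb E\nu(Q)}{p(Q)+\theta}\le\mu(Q)+\frac{2\beta_k\theta}{p(Q)+\theta}.\tag{9}$$

Apply the lower bounds in (8) and (9) at $z$, and average their upper bounds under $p$. The term $\langle p,g_2\rangle$ cancels, and the last term of (9) contributes at most $2\epsilon_0$. Finally, $\langle p,\Pi\rangle\le2h_m\omega\le4\,\mathbb EZ$ by (3). ∎

**Lemma B.3.** *The excess reward $W=\sum_{i=1}^6(y_i-\langle p,g_i\rangle)$ satisfies*

$$6\,\mathbb E[\mathrm{St}]\le\mathbb EW+C(\mathbb EZ+\epsilon_0).$$

*Proof.* The definition of $\nu$ gives $6\,\mathrm{St}\le\Xi+C\epsilon_0$, where

$$\Xi=72\,\xi_m^2/c_X+72\sum_{k>m}\xi_k^2/b_k.$$

In a check block, $W$ has mean zero and $|\xi_m|\le(10\sigma+80h_m)I$. Thus $\Xi\le CZ$.

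Now condition on a comparison block. The first three queries each have marginal distribution $p$, so they contribute zero to the mean of $W$.

*Level $m$.* Put $w'=g_5(X)-g_5(A)$, and let $I'$ indicate that $X$ or $A$ lies in $\mathcal C$. Then $|w'-w|\le7\sigma I'$, so $ww'\ge w^2/2-25\sigma^2I'$. Round five contributes

$$600\,\mathbb E[ww'/c_X]\ge300\,\mathbb E[w^2/c_X]-15000\,\sigma^2\,\mathbb E[I'/c_X].$$

The first term exceeds $\mathbb E[72\,\xi_m^2/c_X]=288\,\mathbb E[w^2/c_X]$. Because $A$ is independent of $X$, (2) and (3) bound $\sigma^2\mathbb E[I'/c_X]$ by twice the unconditional mean of $Z$.

*Levels $k>m$.* Since $0\le10h_J-D\le20h_J$, each active level satisfies $\mathbb E[\xi_k^2\mid X,B]\le2000h_k^2/q_k$. Also,

$$\sum_{k\ge\kappa}h_k/q_k\le12h_\kappa\le\tfrac32|u|.$$

Using $b_k=10^6h_k$, we obtain

$$72\sum_{k>m}\mathbb E[\xi_k^2\mid X,B]/b_k\le0.216\,|u|.$$

In round four, either $Y=X$ or $\|Y-X\|\le h_{\kappa-1}<|u|/4$. This round therefore contributes at least $-\mathbb E|u|/4$.

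In round six, the reward exceeds $\frac12(g_6(X)+g_6(B))$ by $|u|/2$ when $X,B\notin\mathcal C$. In all other cases it exceeds that average by at least $-h_m/2\ge|u|/2-h_m$. This round therefore contributes at least $\mathbb E|u|/2-2h_m\omega$.

Together, rounds four and six contribute at least $\mathbb E|u|/4-2h_m\omega$. This covers the levels $k>m$ up to $2h_m\omega$, which (3) controls. Averaging over the two types of block completes the proof. ∎

*Proof of Theorem 3.1.* Replace the sum over $t\le\tau$ by the sum over all complete blocks that start by time $\tau$. This changes it by at most six. Whether a block is included, and to which epoch it belongs, is determined before it starts.

In epoch $m$, replace $z$ by a nearest point $z_m\in\mathcal G$, at a cost of at most $h_K$ per round. By Lemmas B.2 and B.3, the conditional expected regret of a block is at most

$$6\,\mathbb E[\hat g(z_m)-\langle p,\hat g\rangle-\mathrm{St}]+C(\mathbb EZ+\epsilon_0).$$

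The counter never exceeds $H_m+2$. Let $P_m$ be the probability that epoch $m$ starts. By Lemma B.1, the expected regret in that epoch is at most

$$CP_m\Bigl(H_m+2+Th_K+\sum_{k=m}^K\beta_kN_k\bigl(1+\log(1+T/N_k)\bigr)\Bigr).\tag{10}$$

The parenthesis is at most $C_dH_m$, for the following reasons.

- We have $H_m\ge1$ and $Th_K\le\sqrt d\,T^{(d-1)/d}\le\sqrt d\,H_m$.
- The term $k=m$ is at most $CN_m\ell\le CH_m$, because $2^m\ge\ell/\sigma^2$.
- If $K>m$, then $K=\lceil d^{-1}\log_2T\rceil$, and the remaining terms sum to at most $C_d\sum_{k=1}^K2^{(d-1)k}(1+K-k)$. This is at most $C_dT^{(d-1)/d}$ for $d\ge2$ and at most $C\ell^2$ for $d=1$. Both are bounded by $C_dH_m$.

At most $S$ blocks contain a change. By (3), the final counter of epoch $m$ has mean at most $Sh_m$. Markov's inequality gives $P_{m+1}\le\min\{1,Sh_m/H_m\}$. Therefore

$$\sum_{m\ge m_0}P_mH_m\le H_{m_0}+2^{d+1}\sum_{m\ge m_0}\min\{\sigma^22^{(d+1)m},\sqrt d\,S2^{-m}\}\le H_{m_0}+C_d\,\sigma^{\frac2{d+2}}S^{\frac{d+1}{d+2}}.$$

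The last step splits the sum at $2^m=(S/\sigma^2)^{1/(d+2)}$ into two geometric series. Minimality of $m_0$ gives $H_{m_0}\le C_d(T^{(d-1)/d}+\sigma^{-2d}\ell^{d+1})$. Summing (10) proves the theorem. ∎

### B.3 Proof of Proposition 3.2

Put $k=\lceil8(S/\sigma^2)^{1/(d+2)}\rceil$ and $\varepsilon=1/(4k)$. Partition $\mathcal X$ into $k^d\ge8$ equal cubes with centers $z_j$. The functions $\phi_j(x)=(\varepsilon-\|x-z_j\|)_+$ have disjoint supports. Let $\phi_0=0$.

Draw independent $\eta_1,\dots,\eta_S$ with density $\psi^2$, where

$$\psi(y)=\frac2{\sqrt\sigma}\cos(2\pi y/\sigma)\,\mathbf 1\{|y|\le\sigma/4\}.$$

In environment $j$, let $f_t=\frac12+\eta_{\min\{t,S\}}+\phi_j$. Every realization belongs to $\mathcal F(S,\sigma)$. Since $\|\psi'\|_2^2=4\pi^2/\sigma^2$, two translates of the noise by amounts differing by at most $\varepsilon$ have Hellinger affinity at least $\rho=(1-2\pi^2\varepsilon^2/\sigma^2)_+$.

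Fix a policy. Let $n_j$ count its queries in the support of $\phi_j$ during the first $S$ rounds, and put $n=\lfloor4S/k^d\rfloor\le S/2$. Some $j\ge1$ has $\mathbb E_0n_j\le S/k^d$, and hence $\mathbb P_0(n_j\le n)\ge3/4$.

Stop the history after round $S$, or just before the observation at the $(n+1)$st such query if that comes earlier. This stopped history determines the event $\{n_j\le n\}$.

Between environments $0$ and $j$, each observation has conditional affinity $1$ outside the support and at least $\rho$ inside it. At most $n$ observations lie inside. Integrating the observations in reverse order shows that the stopped histories have affinity at least $\rho^n$. Their total variation distance is therefore at most

$$\sqrt{2(1-\rho^n)}\le\frac{2\pi\varepsilon\sqrt n}\sigma\le\pi\sqrt{\frac S{\sigma^2k^{d+2}}}\le\pi\,8^{-3/2}<\frac14.$$

Thus $\mathbb P_j(n_j\le n)\ge1/2$. In environment $j$, the point $z_j$ is optimal in every round, and each query outside the support costs $\varepsilon$. Hence $\mathbb E_j[R_T]\ge\varepsilon S/4=S/(16k)$. Some realization of the offsets attains this bound, and $k\le9(S/\sigma^2)^{1/(d+2)}$. ∎

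## C Proofs for a Single Change

### C.1 Proof of Theorem 4.1

If there is no change, no switch occurs. PS contributes at most $2$, and the monitor contributes at most $C\log^2(eT/M)$ by Theorem 3.1.

Now allow one change. Let $z$ be a best fixed point, and let $\tau$ be the round of the switch, or $T$ if there is none. Conditionally on $\tau$, the remaining sequence is fixed, so the rounds after $\tau$ cost at most $C\log^2(eT)$ in expectation.

Let $\Delta$ be the sum of $f_t(z)-y_t$ over monitor rounds $t\le\tau$. The PS trajectory before the switch is deterministic, so the number of these rounds is a stopping time for the monitor. Theorem 3.1 gives $\mathbb E\Delta\le C\log^2(eT/M)$.

For PS rounds, write $f_t(z)-y_t=(f_t(z)-u_t)+(u_t-y_t)$. Consider a period $\{(i-1)M+1,\dots,iM\}$ with $iM<\tau$ on which the function is constant. Since $u_t\ge u_{iM}\ge y_{iM}$, each PS round in this period has

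$$f_t(z)-u_t\le f_{iM}(z)-y_{iM}.$$

All other rounds up to $\tau$ lie in at most two periods. The terms $f_t(z)-u_t$ therefore sum to at most $(M-1)\Delta+4M$.

For PS rounds $s<t<\tau$, the selection rule and the consistency of the observations give

$$u_t\le y_s+|x_t-x_s|\le y_t+2|x_t-x_s|.$$

Thus the PS rounds before $\tau$ with $u_t-y_t>\varepsilon$ have queries more than $\varepsilon/2$ apart. The terms $u_t-y_t$ consequently sum to at most

$$2+\int_0^2\min\{T,1+2/\varepsilon\}\,d\varepsilon\le C\log(eT).$$

Add these contributions and use $\log(eT)\le2\sqrt M\log(eT/M)$. ∎

### C.2 Proof of Proposition 4.2

*The function.* For $1\le k\le n$, let $\mathcal P_k$ be the set of the $2^{k-1}$ odd multiples of $2^{-k}$ in $[0,1]$, and put $\gamma_k=2^{k-2n-5}$. Define $f=\frac12-\Gamma$, where

$$\Gamma(x)=\min\Bigl\{\gamma_n,\ x,\ \min_{1\le k\le n}\bigl(\gamma_k+\operatorname{dist}(x,\mathcal P_k)\bigr)\Bigr\}.$$

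This function is $1$-Lipschitz, its maximum is $f(0)=\frac12$, and its gap is $\Gamma$.

For $z\in\mathcal P_k$, let $I_z=(z-2^{-k-1},z+2^{-k-1})$. For fixed $k$, these intervals are disjoint. Every point of $I_z$ is at distance at least $2^{-k-1}\ge\gamma_k$ from $0$ and from each $\mathcal P_i$ with $i<k$. Since $\gamma_i\ge\gamma_k$ for $i\ge k$,

$$\Gamma\ge\gamma_k\ \text{ on }I_z,\qquad \Gamma(z)=\gamma_k.\tag{11}$$

Define $f^z(x)=\max\{f(x),\frac12+2^{-k-2}-|x-z|\}$. It is $1$-Lipschitz and is maximized at $z$. It equals $f$ outside $I_z$, because $\Gamma\le\gamma_n\le2^{-k-2}$.

*Forced visits.* Let $\Lambda=\lfloor\log_2T\rfloor$, and fix $j\in\{\Lambda-n,\dots,\Lambda-1\}$. The assumption on $T$ gives $j\ge2n$ and $\gamma_k2^j\ge U$ for every $k$. For a fixed $k$, divide the rounds in $(2^j,2^{j+1}]$ into $2^{2n-2k}$ windows of length

$$\lambda=2^{j+2k-2n}=2^{k+5}\gamma_k2^j.$$

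Fix a window $(t,t+\lambda]$ and a point $z\in\mathcal P_k$. Let $\alpha$ be the probability, when $f$ is used throughout, that the policy makes no query in $I_z$ during this window.

Consider instead the sequence that uses $f$ through round $t$ and $f^z$ afterwards. It has one change. The same event again has probability $\alpha$, since the observations agree until the first such query.

In this sequence, the regret against $z$ is at least $-\gamma_k$ in each of the first $t$ rounds. It is nonnegative in each later round, and at least $2^{-k-2}$ in each later round outside $I_z$. Hence

$$\gamma_k2^j\ge U\ge\alpha\lambda2^{-k-2}-\gamma_kt\ge(8\alpha-2)\gamma_k2^j,$$

so $\alpha<1/2$.

*The cost of the visits.* Return to the sequence that uses $f$ throughout. By (11), the expected number of rounds $s\in(2^j,2^{j+1}]$ with $\Gamma(x_s)\ge\gamma_k$ is at least

$$\tfrac12\cdot2^{k-1}\cdot2^{2n-2k}=2^{-7}/\gamma_k.$$

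The numbers $\gamma_k$ double with $k$, so $\Gamma(x)\ge\frac12\sum_k\gamma_k\mathbf 1\{\Gamma(x)\ge\gamma_k\}$. Summing over the $n$ values of $k$ and the $n$ values of $j$ gives $\mathbb E[R_T]\ge2^{-8}n^2$. ∎

### C.3 Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* For the lower bound, apply Proposition 4.2 with $n=\lfloor\frac13\log_2(T/(32U))\rfloor$. If this integer is less than one, use (1) instead.

For the upper bound, take $M=\lfloor c_0U/\log^2(eT/U)\rfloor$ with a small constant $c_0<1$. The assumed range of $U$ ensures $2\le M\le T$. We have

$$\log(eT/M)\le\bigl(3+\log(2/c_0)\bigr)\log(eT/U).$$

For sufficiently small $c_0$, Theorem 4.1 therefore gives regret at most $U$ with one change, and $O(\log^2(eT/U))$ without a change. ∎

*Proof of Corollary 4.4.* The upper bounds are Theorem 3.1 with $\sigma=1$. Proposition 3.2 and (1) give the lower bounds $S^{(d+1)/(d+2)}$ and $T^{(d-1)/d}$, up to constants.

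For $d=1$ and large $T$, every policy either has regret above $\sqrt T$ on some sequence with at most one change, or satisfies the hypothesis of Proposition 4.2 with $U=\sqrt T$. In both cases its worst-case regret on $\mathcal F(1,1)$ is at least $c_0\log^2T$. Bounded values of $T$ are covered by (1). ∎
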